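# Aubin's existence theorem for variational inequalities, by separation

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty convex subset of a real reflexive Banach space $X$, and let $A$ be a set-valued map from $K$ to $X^*$ such that

$$(1)\qquad \begin{cases}\text{each } A(x) \text{ is nonempty, closed, convex and bounded,}\\ A \text{ is finitely upper semicontinuous}^{(1)}.\end{cases}$$

Suppose also that $A$ is *$\beta$-monotone* for a proper lower semicontinuous function $\beta:X\to[0,+\infty]$, which means that

$$(2)\qquad \langle w-u,\,z-y\rangle\ \ge\ \beta(z-y)\qquad\text{for all } y,z\in K,\ u\in A(y),\ w\in A(z).$$

Aubin (1983) solved variational inequalities for such maps under an interiority condition involving the conjugate function$^{(2)}$ $\beta^*$. This note gives a short proof of his result from the Hahn–Banach theorem, the uniform boundedness theorem and the weak compactness of balls.

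Write $b(K)$ for the barrier cone of $K$ and $N_K(x)$ for its normal cone$^{(3)}$ at $x$.

**Theorem 1** (Aubin). *Let $K$ be closed and let (1) and (2) hold. If*

$$(3)\qquad 0\in \operatorname{Int}\big(b(K)+A(K)+\operatorname{Dom}\beta^*\big),$$

*then $0\in A(\bar x)+N_K(\bar x)$ for some $\bar x\in K$.*

This is the case of his main theorem in which $f=0$ and $V$ is the indicator of $K$. In the main theorem $K$ need not be closed.

**Theorem 2** (Aubin). *Let $V:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let (1) and (2) hold on $K:=\operatorname{Dom}V$. If*

$$(4)\qquad f\in \operatorname{Int}\big(\operatorname{Dom}V^*+A(K)+\operatorname{Dom}\beta^*\big),$$

*then there is $\bar x\in K$ with*

$$(5)\qquad f\in A(\bar x)+\partial V(\bar x).$$

His description of the range follows at once.

**Corollary 3.** *Let $V$ and $A$ be as in Theorem 2, put $S:=\operatorname{Dom}V^*+A(K)$, and let $c>0$ and $\alpha>1$.*

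a) *If $\beta=0$, then $\operatorname{Int}S\subset\operatorname{Im}(A+\partial V)\subset S$.*

b) *If $\beta=c\|\cdot\|$, then $\operatorname{Im}(A+\partial V)=S$.*

c) *If $\beta=\frac c\alpha\|\cdot\|^\alpha$, then $\operatorname{Im}(A+\partial V)=S=X^*$.*

Indeed, $\partial V(x)\subset\operatorname{Dom}V^*$ for every $x$, and $\operatorname{Dom}\beta^*$ is, in turn, $\{0\}$, the closed ball of radius $c$, and $X^*$. ∎

I know two earlier routes to Theorem 2. Aubin's solves truncated problems with the extension of Ky Fan's inequality due to Brézis–Nirenberg–Stampacchia (1972), a result as strong as Brouwer's theorem. It then passes to the limit and concludes with a minimax theorem.

The other route can be assembled from the theory of maximal monotone operators. One proves that $A+\partial V$ is maximal monotone, which takes work because $A$ is not assumed maximal and $K$ may have no interior. One then applies Lemme 1 of Brézis–Haraux (1976) in its reflexive form (Reich (1979); see also Simons (2008), §31, and Bùi (2025)). That lemma rests in turn on the Minty–Rockafellar surjectivity theorem. Simons–Zălinescu (2004) and Borwein (2006) showed how to obtain surjectivity by convex duality from the function of Fitzpatrick (1988), and Voisei (2019) replaced the duality map in such arguments by bounded convex sets. These arguments start from maximal monotone operators.

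The proof below borrows the use of a Fitzpatrick-type function$^{(4)}$, but needs no maximality, surjectivity theorem, duality map or fixed point theorem. The function is built from $A$ and $V$ together, so that it majorizes the duality product by inspection. Separation in the dual variable then produces approximate solutions described by *linear* inequalities, which pass directly to weak limits.

The following form of the Hahn–Banach sandwich theorem will be used twice. It is the classical bilinear case of the minimax theorem, and we include its proof.

**Proposition 4.** *Let $E$ be a reflexive Banach space, $Q\subset E^*$ a nonempty closed convex bounded set, and $C\subset E\times\mathbb R$ a convex set. Suppose that for each $(e,t)\in C$ some $q\in Q$ satisfies $\langle q,e\rangle\le t$. Then a single $q\in Q$ satisfies $\langle q,e\rangle\le t$ for all $(e,t)\in C$.*

**Proof.** We may assume $C\ne\emptyset$. The function $m(e):=\inf_{q\in Q}\langle q,e\rangle$ is concave, positively homogeneous and Lipschitz. Hence $U:=\{(e,t)\mid t<m(e)\}$ is an open convex cone, and by hypothesis it misses $C$. So some continuous linear form $(e,t)\mapsto\lambda t-\langle q,e\rangle$ is negative on $U$ and nonnegative on $C$. Since $(0,-1)\in U$, we have $\lambda>0$ and may take $\lambda=1$.

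The inequality on $C$ is the one required. The inequality on $U$ gives $m(e)\le\langle q,e\rangle$ for all $e\in E=E^{**}$. Thus $q$ cannot be strictly separated from $Q$, and so belongs to it. ∎

**Proof of Theorem 2.** Replacing $A$ by $A-f$, we assume $f=0$.

a) Define on $X\times X^*$ the convex function

$$(6)\qquad F(y,p):=V(y)+\sup_{z\in K,\ w\in A(z)}\big[\langle p,z\rangle-V(z)+\langle w,y-z\rangle\big].$$

It equals $+\infty$ when $y\notin K$, and when $y\in K$ we may choose $z=y$. Therefore

$$(7)\qquad F(y,p)\ge\langle p,y\rangle\qquad\text{for all } (y,p).$$

Let $y\in K$, $u\in A(y)$, $q\in\operatorname{Dom}V^*$ and $r\in\operatorname{Dom}\beta^*$. For $z\in K$ and $w\in A(z)$, assumption (2) and Fenchel's inequality for $\beta$ give

$$\langle w,y-z\rangle\le\langle u,y-z\rangle-\beta(z-y)\le\langle u+r,y-z\rangle+\beta^*(r).$$

Inserting this in (6), we get

$$(8)\qquad F(y,\,q+u+r)\le V(y)+V^*(q)+\beta^*(r)+\langle u+r,y\rangle<+\infty .$$

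b) For $n\ge1$, apply Proposition 4 with $E:=X^*$, with $Q$ the closed ball of radius $n$ in $X=E^*$, and with the convex set

$$C:=\{(p,t)\mid F(y,p)\le t\ \text{ for some } y\in Q\}.$$

Its hypothesis holds by (7). We obtain $x_n\in X$ such that

$$(9)\qquad \langle p,x_n\rangle\le F(y,p)\qquad\text{for all } p\in X^* \text{ and } \|y\|\le n .$$

By (4) and (8), every $p$ in a ball about $0$ has $F(y,p)<+\infty$ for some $y$. Then (9) gives $\sup_n\langle p,x_n\rangle<+\infty$ for these $p$, and by scaling for all $p$. By the uniform boundedness theorem, $(x_n)$ is bounded. A subsequence therefore converges weakly to some $\bar x$, and (9) becomes

$$(10)\qquad \langle p,\bar x\rangle\le F(y,p)\qquad\text{for all } (y,p).$$

c) Let $y\in K$, $u\in A(y)$ and $q\in\operatorname{Dom}V^*$. Since $\beta\ge0$, we have $\beta^*(0)\le0$. Taking $p=q+u$ in (10) and $r=0$ in (8) gives

$$\langle q,\bar x\rangle-V^*(q)\le V(y)+\langle u,y-\bar x\rangle .$$

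The supremum of the left side over $q$ is $V^{**}(\bar x)=V(\bar x)$. Hence $\bar x\in K$ and

$$(11)\qquad \langle u,\bar x-y\rangle\le V(y)-V(\bar x)\qquad\text{for all } y\in K,\ u\in A(y).$$

d) Fix $z\in K$ and put $y_s:=\bar x+s(z-\bar x)$ for $0<s\le1$. By convexity, $V(y_s)-V(\bar x)\le s\,(V(z)-V(\bar x))$. So (11) places the nonempty set $A(y_s)$ in the weak$^*$ closed set

$$H_z:=\{u\in X^*\mid\langle u,\bar x-z\rangle\le V(z)-V(\bar x)\}.$$

If $A(\bar x)$ missed $H_z$, upper semicontinuity would make $A(y_s)$ miss it for small $s$. Thus $A(\bar x)$ meets every $H_z$.

Now apply Proposition 4 with $E:=X$, $Q:=A(\bar x)$ and the convex set

$$C:=\{(\bar x-z,\,t)\mid z\in K,\ t\ge V(z)-V(\bar x)\}.$$

It gives one $\bar u\in A(\bar x)$ lying in all the $H_z$. This says that $-\bar u\in\partial V(\bar x)$, which is (5). ∎

**Remark.** The proof uses upper semicontinuity only along segments of $K$, and never uses the lower semicontinuity of $\beta$. Also, the set of $p$ for which $F(\cdot,p)\not\equiv+\infty$ is convex, and step b) needs only that it be absorbing. So in (4) it is enough that $f$ lie in the algebraic interior of the convex hull of $\operatorname{Dom}V^*+A(K)+\operatorname{Dom}\beta^*$.

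## Notes

(1) That is, $A$ is upper semicontinuous from $K$, with its finite topology, to $X^*$, with the weak$^*$ topology. Parametrized segments are continuous for the finite topology. Hence, if $x,z\in K$ and a weak$^*$ open set contains $A(x)$, it contains $A(x+s(z-x))$ for all small $s>0$. This is the only consequence we use.

(2) For $g:X\to\mathbb R\cup\{+\infty\}$, we write $\operatorname{Dom}g:=\{x\mid g(x)<+\infty\}$ and $g^*(p):=\sup_x[\langle p,x\rangle-g(x)]$. Fenchel's inequality is $\langle p,x\rangle\le g(x)+g^*(p)$. If $g$ is proper, convex and lower semicontinuous, then $g^*$ is proper and $g^{**}=g$. This is the Fenchel–Moreau theorem, another form of separation.

(3) For $x\in\operatorname{Dom}V$, the subdifferential $\partial V(x)$ is the set of $p$ with $\langle p,z-x\rangle\le V(z)-V(x)$ for all $z$. If $V$ is the indicator of $K$ (zero on $K$ and $+\infty$ elsewhere), then $\partial V(x)=N_K(x)$ and $\operatorname{Dom}V^*=b(K):=\{p\mid\sup_{x\in K}\langle p,x\rangle<+\infty\}$.

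(4) The individual ingredients of the proof are known, and only their arrangement is claimed here. The function $F$ is the Fitzpatrick transform, in the sense of Boţ–Grad (2012) and Alizadeh–Hadjisavvas (2013), of the bifunction $(z,y)\mapsto\sup_{w\in A(z)}\langle w,y-z\rangle+V(y)-V(z)$. See also Bianchi–Hadjisavvas–Pini (2015). Estimate (8) is a rearrangement of Aubin's a priori estimate, and the appeal to uniform boundedness follows him and Brézis–Haraux. Step b) proves directly an instance of the duality theory of Rockafellar (1974). The segment argument in d) is that of Minty (1962) and Browder (1965). The last use of Proposition 4 corresponds to Aubin's minimax step.

## References

Alizadeh, M. H. & Hadjisavvas, N.
2013. On the Fitzpatrick transform of a monotone bifunction. Optimization 62, 693–701.

Aubin, J.-P.
1983. Variational inequalities revisited. IIASA Working Paper WP-83-43. Published in Aspects of Mathematics and its Applications (J. A. Barroso, ed.), North-Holland, 1986, 135–143.

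Bianchi, M., Hadjisavvas, N. & Pini, R.
2015. Representative functions of maximal monotone operators and bifunctions. arXiv:1507.08989.

Borwein, J. M.
2006. Maximal monotonicity via convex analysis. J. Convex Anal. 13, 561–586.

Boţ, R. I. & Grad, S.-M.
2012. Approaching the maximal monotonicity of bifunctions via representative functions. J. Convex Anal. 19, 713–724.

Brézis, H. & Haraux, A.
1976. Image d'une somme d'opérateurs monotones et applications. Israel J. Math. 23, 165–186.

Brézis, H., Nirenberg, L. & Stampacchia, G.
1972. A remark on Ky Fan's minimax principle. Boll. Un. Mat. Ital. 6, 293–300.

Browder, F. E.
1965. Nonlinear monotone operators and convex sets in Banach spaces. Bull. Amer. Math. Soc. 71, 780–785.

Bùi, M. N.
2025. On a lemma by Brézis and Haraux. arXiv:2501.11662.

Fitzpatrick, S.
1988. Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59–65.

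Minty, G. J.
1962. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

Reich, S.
1979. The range of sums of accretive and monotone operators. J. Math. Anal. Appl. 68, 310–317.

Rockafellar, R. T.
1974. Conjugate Duality and Optimization. SIAM, Philadelphia.

Simons, S.
2008. From Hahn–Banach to Monotonicity, 2nd ed. Lecture Notes in Mathematics 1693, Springer.

Simons, S. & Zălinescu, C.
2004. A new proof for Rockafellar's characterization of maximal monotone operators. Proc. Amer. Math. Soc. 132, 2969–2972.

Voisei, M. D.
2019. The sum theorem for maximal monotone operators in reflexive Banach spaces revisited. arXiv:1912.06247.
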